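\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\key}{{\boldsymbol\kappa}}
\newcommand{\vxi}{{\boldsymbol\xi}}
\newcommand{\vpsi}{{\boldsymbol\psi}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LWE}{\mathrm{LWE}}

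\title{The Complexity of Large-Margin Learning with Missing Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the computational cost of large-margin classification when
features are missing completely at random from both training and test
examples. We assume only that, on each pattern of observed features, some
linear classifier separates the data with margin $\gamma$. In the online
setup, we give an algorithm that reaches error $\eps$ in time
$d^{O(\gamma^{-1/2}\log(1/\gamma\eps))}$, however many patterns occur and even
if an adversary selects them. In the batch setup, we show that this exponent
is optimal up to the logarithm. To reach error of order $\gamma^{1/4}$,
statistical query algorithms need complexity $d^{\Omega(1/\sqrt\gamma)}$, and
all algorithms need time $2^{\Omega(1/\sqrt\gamma)}$ if Learning With Errors is
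exponentially hard, although polynomially many examples suffice on the hard
instances. Under the same assumption, no polynomial-time learner reaches even
error $0.49$. In contrast, if features fail independently and separability
survives a constant fraction of further deletions, quasi-polynomial time is
enough.
\end{abstract}

\section{Introduction}

When a sensor fails or a test is skipped, the remaining measurements often
still determine the label. They must, however, be combined with different
weights, and the right weights depend on which measurements were lost.
Rostamizadeh, Agarwal and Bartlett~\cite{RAB} modelled this by a
\emph{corruption-dependent hypothesis}, which assigns a weight vector $\w(\z)$
to each pattern $\z\in\{0,1\}^d$ of observed features. They showed that the
regret against all such hypotheses is exponential in $d$, and therefore
restricted $\w(\z)$ to be linear in a fixed encoding of $\z$. Their lower bound
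attaches an unrelated task to each pattern. It does not apply to the most basic
model of missing data, in which all examples come from one distribution and
features are deleted without regard to their values.

We ask what becomes of the Perceptron guarantee in that model. Suppose that on
every pattern the observed data are separable with margin $\gamma$. With
complete training examples, one could run the Perceptron for whichever pattern
appears at test time, at a cost polynomial in $d$ and $1/\gamma$. With
incomplete training examples, the test pattern may never have been seen. We
show that the cost is then
\[
  d^{\,\widetilde\Theta(1/\sqrt\gamma)} .
\]
The upper bound is achieved by an online algorithm that tolerates adversarial
patterns. The lower bound holds unconditionally for statistical query
algorithms, a class that includes the batch version of ours. For general
algorithms, the same exponent of $\gamma$ follows from the exponential hardness
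of Learning With Errors (LWE). The lower bounds allow hypotheses of any form,
and they hold although the labels are noise-free, the pattern distribution is
known and polynomially many examples suffice. The main new device is a set of
quadratic features, which conceals the label by an exact symmetry and still has
a large margin.

In the hard instances, different features go missing in a correlated way. We
complement them by showing that, under independent failures, the algorithm
of~\cite{RAB} with feature groups of logarithmic size competes with \emph{all}
corruption-dependent hypotheses that see a constant fraction fewer features.

Max-margin classification with absent features was studied by Chechik et
al.~\cite{Chechik}. Reyero Lobo et al.~\cite{Lobo} examine when separability
holds pattern by pattern. Hazan, Livni and Mansour~\cite{HLM} give guarantees
for low-rank data under a conditioning assumption, and \cite{Ayme,BDP} study
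pattern-dependent regression. We know of no published running-time bounds under
separability alone, other than that of learning each pattern separately. A
different line of work asks for a predictor or parameter for the
\emph{complete} data~\cite{BHK,RayChoudhury,Erasures}. In particular,
\cite{Erasures} shows that erasures confined to training can make the sample
complexity of margin halfspaces exponential. The obstacles in these works are
information-theoretic, whereas ours is computational. Evidence for
computational gaps is given in~\cite{Verchand} for estimation from data that are
missing not at random. We credit the techniques that we borrow where they are
used.

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:online} gives
the online algorithm, Section~\ref{sec:batch} the lower bounds, and
Section~\ref{sec:indep} the result for independent failures. Proofs are in the
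appendix.

\section{The Setting}\label{sec:setting}

An example $(\x,y)\in\R^d\times\{-1,1\}$, with $d\ge2$, is drawn from an unknown
distribution $P$. A pattern $\z\in\{0,1\}^d$ has $z_i=1$ when feature $i$ is
observed. The learner sees $\z$ and $\x'=\x\circ\z$, where $\circ$ is the
entrywise product. Norms are Euclidean unless marked otherwise.

We say that $P$ is \emph{$\gamma$-separable on $\z$} if there is a vector
$\w(\z)$ with $\|\w(\z)\|\le1$ such that, almost surely,
\begin{equation}\label{eq:sep}
  \|\x\circ\z\|\le1
  \qquad\text{and}\qquad
  y\ip{\w(\z)}{\x\circ\z}\ge\gamma .
\end{equation}
Nothing is assumed about the map $\z\mapsto\w(\z)$. We write $\cZ$ for a set of
patterns on which $P$ is $\gamma$-separable. The learner need not know $\cZ$.

\subsection{Online learning with missing features}

On round $t$, an adversary who knows $P$ and the whole past chooses
$\z_t\in\cZ$. Then a fresh example $(\x_t,y_t)\sim P$ is drawn. The learner sees
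$(\x'_t,\z_t)$, predicts a label and is told $y_t$. Running one Perceptron per
pattern makes at most $|\cZ|/\gamma^2$ mistakes~\cite{Novikoff}, but $|\cZ|$ can
be exponential in $d$.

\subsection{Batch learning with missing features}

Here the patterns are i.i.d.\ from a distribution on $\cZ$ and independent of
the examples, that is, features are missing completely at random. We call this
a \emph{$\gamma$-separable problem}. The error of a hypothesis $h$ is
$\Pr[h(\x',\z)\ne y]$, for a fresh example and a fresh pattern. A learner
\emph{reaches error $\eps$} if, with probability at least $2/3$, it outputs a
hypothesis with error at most $\eps$. Its running time includes the time to
evaluate that hypothesis once. We count operations on real numbers at unit
cost. Rounding features towards zero to $O(\log(d/\gamma))$ bits at most halves
the margin, so the lower bounds do not rely on infinite precision.

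\subsection{Two notions of hardness}

A \emph{statistical query} (SQ) algorithm~\cite{Kearns} receives no examples. It
adaptively submits functions $f(\x',\z,y)\in[-1,1]$, and is told each
expectation up to an adversarial additive error $\tau$, the tolerance.

For general algorithms we use the decision version of LWE~\cite{Regev}. Let
$\Tor=\R/\mathbb{Z}$, and for a dimension $N$ let $q_N$ be the power of two in
$[N^2,2N^2)$. The problem $\LWE_N$ is to distinguish, with advantage at least
$1/2$, between two sources of independent samples
$(\va,\vartheta)\in\mathbb{Z}_{q_N}^N\times\Tor$. The first is uniform. In the
second, $\va$ is uniform and
\[
  \vartheta=\ip{\va}{\key}/q_N+e \pmod 1,\qquad e\sim\mathcal N(0,N^{-2}),
\]
for a uniformly random key $\key\in\mathbb{Z}_{q_N}^N$ that is drawn once. A
polynomial-time algorithm for this problem would give polynomial-time quantum
algorithms for worst-case lattice problems with polynomial approximation
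factors~\cite{Regev,PRS}. We say that LWE is \emph{exponentially hard} if
$\LWE_N$ requires time $2^{\Omega(N)}$.

\section{Online Moment-Based Algorithm}\label{sec:online}

The Perceptron update for a pattern $\z$ needs an example on which all the
features of $\z$ are present, and there may be none. We replace it by an update
that involves only a few features at a time. Polynomial surrogates for gradients
have been used in non-interactive private learning~\cite{ZMW}, and Chebyshev
polynomials for learning with a margin in~\cite{KS}.

\subsection{A Polynomial Perceptron Update}

Fix $\gamma,\eps\in(0,1]$. Let $C_r$ be the Chebyshev polynomial of the first
kind of degree $r$, and set
\[
  r=\Big\lceil\frac{\ln(16/\gamma\eps)}{2\sqrt\gamma}\Big\rceil,
  \qquad k=2r+1,\qquad
  \omega(s)=\Big(\frac{C_r(1+\gamma-s)}{C_r(1+\gamma)}\Big)^2 .
\]
The polynomial $\omega$ is nonnegative, at least $1$ for $s\le0$, and very small
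on $[\gamma,1]$. It takes the place of the indicator of a mistake. With
$\vv=y\,\x\circ\z$, define
\[
  \G_\z(\w)=\E\big[\omega(\ip{\w}{\vv})\,\vv\big],
  \qquad
  F_\z(\w)=\E\big[(\gamma-\ip{\w}{\vv})\,\omega(\ip{\w}{\vv})\big].
\]
If $F_\z(\w)$ is small, then $\w$ has small error. If it is large, then
$\G_\z(\w)$ points from $\w$ towards $\w(\z)$. Both quantities are determined by
the moments
\[
  \mu_I=\E\big[(yx_{i_1})\cdots(yx_{i_j})\big],
  \qquad I=(i_1,\dots,i_j),\quad 1\le j\le k .
\]
Only sequences $I$ that are \emph{visible} in $\z$ are needed, meaning that all
their features are observed. The moments themselves do not depend on $\z$, so
they can be shared between patterns.

\subsection{Algorithm and Mistake Bound}

Set
\[
  L=81^r,\qquad K=(d+1)^k,\qquad
  \tau_0=\frac{\gamma\eps}{16Ld^{k/2}},\qquad
  m=\Big\lceil\frac{2\ln(2K/\eps)}{\tau_0^2}\Big\rceil .
\]
The algorithm estimates each $\mu_I$ by its average over the first $m$ rounds on
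which $I$ is visible. After these rounds, $I$ is called \emph{finished}. On
round $t$ it proceeds as follows.
\begin{enumerate}
\item If some sequence visible in $\z_t$ is unfinished, predict arbitrarily.
\item Otherwise form $\widehat F$ and $\widehat\G$ by substituting the estimates
into $F_{\z_t}$ and $\G_{\z_t}$. Start from $\w=0$. While
$\widehat F(\w)>\gamma\eps/2$, and for at most
$\lceil 64L^2/(\gamma\eps)^2\rceil$ steps, replace $\w$ by the projection of
\[
  \w+\frac{\gamma\eps}{16L^2}\,\widehat\G(\w)
\]
onto the unit ball. Predict the sign of $\ip{\w}{\x'_t}$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $P$ be $\gamma$-separable on every pattern in $\cZ$, and let
$k=O(\gamma^{-1/2}\log(2/\gamma\eps))$ be as above. The algorithm takes time
$d^{O(k)}$ per round. Against every adversary, its expected number of mistakes
in $T$ rounds is at most
\[
  2\eps T+d^{O(k)} .
\]
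In the batch setting, it attains expected error $3\eps$ with $d^{O(k)}$ examples
and time. It also attains error $3\eps$ with $d^{O(k)}$ statistical queries of
tolerance $d^{-O(k)}$.
\end{theorem}

\section{Batch Lower Bounds}\label{sec:batch}

We now show that no method improves on Theorem~\ref{thm:upper} by more than the
logarithm in the exponent, in either of our two senses. We first describe the
hard problems and then state the bounds.

\subsection{A Family of Separable Problems}\label{sec:family}

Fix integers $n,q\ge2$, a secret table $s\in\Tor^{[n]\times\Zq}$ and a noise
distribution $\chi$ on $[-\frac1{16},\frac1{16}]$. For $\va\in\Zq^n$ let
$\theta(\va)=\sum_j s_{j,a_j}\in\Tor$. Write $\{u\}$ for the representative of
$u\in\Tor$ in $[-\frac12,\frac12)$, and define the slab
\[
  \cC=\Big\{\vc\in[-\tfrac12,\tfrac12)^n:\ \big|\textstyle\sum_jc_j\big|\le\tfrac1{16}\Big\}.
\]
To generate an example, draw independently a uniform label $y$, uniform
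$u_1,\dots,u_n\in\Tor$, noise $e\sim\chi$ and a uniform $\vc\in\cC$. Put
\[
  b_{j,\alpha}=\{u_j+s_{j,\alpha}\},\qquad
  \varphi=\textstyle\sum_ju_j-e\pmod 1 .
\]
There are $d=n^2q^2+2$ features, namely
\[
  \x_0=\frac yn\,(\cos2\pi\varphi,\ \sin2\pi\varphi),
  \qquad
  x_{j,\alpha,l,\beta}=\frac yn\,(b_{j,\alpha}b_{l,\beta}-c_jc_l)
  \quad(j,l\in[n],\ \alpha,\beta\in\Zq).
\]
To generate a pattern, draw an independent uniform $\va\in\Zq^n$. The pattern
$\z(\va)$ retains $\x_0$ and the features with $\alpha=a_j$ and $\beta=a_l$.
Writing $\vb=(b_{j,a_j})_{j\le n}$, the learner therefore sees, up to scaling,
\begin{equation}\label{eq:view}
  \va,\qquad y\,(\cos2\pi\varphi,\ \sin2\pi\varphi),\qquad
  y\,(\vb\vb^\top-\vc\vc^\top).
\end{equation}

The construction works as follows. Let $S=\sum_jb_j$. The entries of the matrix
in~\eqref{eq:view} sum to nearly $yS^2$, which gives the label unless $S$ is
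close to zero. When $S$ is close to zero, $\varphi$ is close to $-\theta(\va)$,
so the label can be read from $\x_0$ by anyone who knows $\theta(\va)$. A single
linear classifier handles both cases.

It remains to keep a learner from obtaining the label in some other way. The
shifts $u_j$ are the usual masks for revealing a sum and nothing
else~\cite{FKN}. They are not enough, since $y\vb\vb^\top$ reveals $y$ through
the sign of its trace. This is the purpose of the decoy $\vc$. When $\vb$ also
lies in the slab, the two vectors are exchangeable, and swapping them negates
the matrix. The decoy changes the norm of an example by only a constant factor,
which is what makes the final exponent tight.

Define a randomized map $\Phi$, which does not involve the secret. On input
$(\va,\vartheta)\in\Zq^n\times\Tor$, it draws $y$,
$\vb\in[-\frac12,\frac12)^n$ and $\vc\in\cC$ uniformly and independently, sets
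$\varphi=\sum_jb_j-\vartheta \pmod 1$, and outputs the labelled incomplete
example given by~\eqref{eq:view}.

\begin{proposition}\label{prop:family}
For every table $s$ and every $\chi$, the following hold.
\begin{enumerate}
\item[(i)] The problem is $\gamma$-separable with $\gamma=1/(60n^2)$. If $q=2$,
the complete examples also satisfy $\|\x\|\le1$.
\item[(ii)] If $\va$ is uniform and $\vartheta=\theta(\va)+e$ with an
independent $e\sim\chi$, then $\Phi(\va,\vartheta)$ has the distribution of
$(\x',\z,y)$.
\item[(iii)] If $(\va,\vartheta)$ is uniform, then every hypothesis has error at
least $1/(24\sqrt n)$ on $\Phi(\va,\vartheta)$.
\end{enumerate}
\end{proposition}

\subsection{Exponential Lower Bounds}

By the proposition, a successful learner can tell noisy values of $\theta$ from
random ones. We take $\theta$ to be a secret linear function.

\begin{theorem}\label{thm:sq}
Let $\gamma\le1/2160$, $d\ge\gamma^{-2}$ and
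$n=\lfloor(60\gamma)^{-1/2}\rfloor$. Suppose that an SQ algorithm makes at most
$M$ queries of tolerance $\tau$ and reaches error $\gamma^{1/4}/20$ on every
$\gamma$-separable problem in dimension $d$. Then
\[
  M/\tau^2\ \ge\ \tfrac12\,d^{(n-1)/4}\ =\ d^{\Omega(1/\sqrt\gamma)} .
\]
\end{theorem}

At this error, Theorem~\ref{thm:upper} gives
$d^{O(\gamma^{-1/2}\log(1/\gamma))}$. The next theorem drops the restriction to
SQ algorithms. Hardness of improper learning has been derived from lattice
assumptions before, for example for intersections of
halfspaces~\cite{KlivansSherstov}. Here each pattern has a single halfspace, and
the problem is easy given complete training data.

\begin{theorem}\label{thm:lwe}
For each large $N$, there are two families of $\gamma$-separable problems, with
\begin{enumerate}
\item[(a)] $\gamma=1/(60N^2)$ and $d=O(N^6)$, and
\item[(b)] $\gamma=\Theta(1/d)$, $d=\Theta(N^2\log^2N)$ and $\|\x\|\le1$,
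\end{enumerate}
respectively, that have the following property. A learner that reaches error
$\gamma^{1/4}/20$ on all of either family in time $B\le2^N$ yields an algorithm
for $\LWE_N$ with running time $B\cdot\mathrm{poly}(N)$. If LWE is exponentially
hard, then learning takes time $2^{\Omega(1/\sqrt\gamma)}$ in case (a) and
$2^{\Omega(\sqrt d/\log d)}$ in case (b).
\end{theorem}

Each family consists of $q_N^N$ problems. Choosing any of their $q_N^N$
separating hypotheses that fits the sample therefore reaches error $\eps$ with
$O(N\log N/\eps)$ examples. The obstacle is thus purely computational. It also
extends the negative result of~\cite{RAB}, for efficient learners, from
adversarial data to i.i.d.\ data.

\begin{corollary}\label{cor:regret}
Assume that $\LWE_N$ has no polynomial-time algorithm, and let $c>0$. No online
algorithm running in time $\mathrm{poly}(d,W,T)$ has expected hinge-loss regret
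at most $\mathrm{poly}(d,W)\,T^{1-c}$ against all corruption-dependent
hypotheses with $\|\w(\z)\|\le W$. This holds even for i.i.d.\ examples in the
unit ball whose features are missing completely at random.
\end{corollary}

\subsection{Hardness of Weak Learning}

In the problems above, the secret matters only for a small fraction of the
examples. Using polynomials of higher degree, it can be made to matter for
almost all of them. The idea of approximating a periodic function on the typical
range of a sum comes from the hardness of agnostically learning
halfspaces~\cite{Daniely,Tiegel}, where the atypical examples are counted as
noise. We keep those examples separable by including the bound on the
approximation error as a further feature.

\begin{theorem}\label{thm:weak}
Assume that LWE is exponentially hard. Any learner that reaches error
$\frac12-\frac1{\log d}$ on all $\gamma$-separable problems with
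$\gamma=1/(52d^4)$ needs time $d^{(\log d)^{1-o(1)}}$ for infinitely many $d$.
\end{theorem}

\section{Independently Failing Features}\label{sec:indep}

We return to the feature-group hypotheses of~\cite{RAB}. For an integer $k\ge1$,
let $\vpsi(\z)=(\prod_{i\in I}z_i)_{I\subseteq[d],\,|I|\le k}$, and let
$K_k\le(d+1)^k$ be its dimension. The learner predicts
$\ip{\A_t\vpsi(\z_t)}{\x'_t}$. It updates $\A_t$ by projected online gradient
descent on the set $\|\A\|_F\le4^kK_kW$.

We compare it with arbitrary corruption-dependent hypotheses that lose a further
$\eta$ fraction of the features, where $\eta\in(0,1)$. Let
$\vxi_t\in\{0,1\}^d$ have independent entries that equal $0$ with probability
$\eta$, independently of everything else. The proof follows the noise-operator
approach to low-degree approximation~\cite{KKMS}, and the benchmark is similar
in spirit to that of smoothed agnostic learning~\cite{CKKMS}. We apply the noise
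to the pattern and approximate the weight vector.

\begin{theorem}\label{thm:indep}
Suppose that the entries of each $\z_t$ are independent, with unknown means
$p_1,\dots,p_d$. Let the examples be arbitrary, possibly depending on the
patterns, with $\|\x'_t\|\le1$. Let the loss $\ell$ be convex and $1$-Lipschitz
in its first argument. Then, for every fixed map $\w(\cdot)$ with
$\|\w(\z)\|\le W$,
\begin{multline*}
  \E\sum_{t=1}^T\ell\big(\ip{\A_t\vpsi(\z_t)}{\x'_t},y_t\big)
  \le\E\sum_{t=1}^T\ell\big(\ip{\w(\z_t\circ\vxi_t)}{\x'_t\circ\vxi_t},y_t\big)\\
  +4^kK_k^{3/2}W\sqrt T+We^{-\eta k/2}\,T .
\end{multline*}
\end{theorem}

\begin{corollary}\label{cor:indep}
In the batch setting, suppose that features fail independently, that
$\|\x'\|\le1$, and that with probability at least $1-\eps$ over $(\z,\vxi)$ the
distribution $P$ is $\gamma$-separable on $\z\circ\vxi$. Then expected error
$3\eps$ is attainable in time $d^{O(\eta^{-1}\log(2/\gamma\eps))}$.
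\end{corollary}

Robustness to further deletions does not by itself make learning easy. Take the
problems of Theorem~\ref{thm:lwe}(b), and replace each feature by
$\lambda=\lceil\log_2(d/\eps)\rceil$ copies, scaled by $1/\sqrt\lambda$, that go
missing together. With $\eta=1/2$, a copy of every observed feature survives
with probability at least $1-\eps$, and then the margin is at least
$\gamma/\sqrt\lambda$. Taking $\eps$ to be a small inverse polynomial in $d$, we
obtain problems that meet every condition of the corollary except independence.
If LWE is exponentially hard, they need time $2^{\widetilde\Omega(\sqrt d)}$,
where the corollary would give $d^{O(\log d)}$.

\section{Conclusion}

Deleting features completely at random raises the cost of large-margin
classification from polynomial to exponential in $1/\sqrt\gamma$, even when every
pattern remains separable. For SQ algorithms the complexity is
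$d^{\widetilde\Theta(1/\sqrt\gamma)}$, and exponential hardness of LWE gives the
same exponent for all algorithms. Three questions remain open. Our exponents
differ by a factor of $\log(1/\gamma)$. At constant error, our lower bound is
only quasi-polynomial. Finally, we do not know whether
Corollary~\ref{cor:indep} holds without the additional deletions.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{The polynomial.}
For $u\ge1$ we have $C_r(u)\ge\frac12(u+\sqrt{u^2-1})^r$. Since
$1+\gamma+\sqrt{2\gamma}\ge e^{\sqrt\gamma}$ for $\gamma\le1$, this gives
$C_r(1+\gamma)\ge\frac12e^{r\sqrt\gamma}$. Moreover $|C_r|\le1$ on $[-1,1]$, and
$C_r$ increases on $[1,\infty)$. Hence $\omega\ge1$ on $[-1,0]$, and
$\omega\le4e^{-2r\sqrt\gamma}\le\gamma\eps/4$ on $[\gamma,1]$. Considering the
cases $s\le0$, $0<s<\gamma$ and $s\ge\gamma$, we get
\[
  (\gamma-s)\,\omega(s)\ge\gamma\,\mathbf 1[s\le0]-\gamma\eps/4
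  \qquad\text{for all } s\in[-1,1].
\]
Therefore, for $\z\in\cZ$ and $\|\w\|\le1$,
\begin{equation}\label{eq:cert}
  \Pr[\ip{\w}{\vv}\le0]\le F_\z(\w)/\gamma+\eps/4 .
\end{equation}
Since $\omega\ge0$, separability~\eqref{eq:sep} gives
\begin{equation}\label{eq:dir}
  \ip{\G_\z(\w)}{\w(\z)-\w}\ge F_\z(\w).
\end{equation}

By the recurrence $C_{r+1}(u)=2uC_r(u)-C_{r-1}(u)$, the absolute values of the
coefficients of $C_r$ sum to at most $3^r$. The corresponding sum is then at most
$9^r$ for $C_r(1+\gamma-s)$, at most $L$ for $\omega(s)$, and at most $2L$ for
$(\gamma-s)\omega(s)$. In particular $\|\G_\z(\w)\|\le L$ on the unit ball.

\paragraph{The inner loop.}
Suppose that every moment visible in $\z$ is estimated to within $\tau_0$. We
have $\E\ip{\w}{\vv}^j=\sum_Iw_{i_1}\cdots w_{i_j}\mu_I$, where $I$ ranges over
the visible sequences of length $j$. Substituting the estimates changes this by
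at most $\tau_0\|\w\|_1^j\le\tau_0d^{j/2}$. For $j<k$, the same bound applies to
each coordinate of $\E[\ip{\w}{\vv}^j\vv]$. Thus, on the whole unit ball,
\[
  |\widehat F-F_\z|\le2Ld^{k/2}\tau_0=\gamma\eps/8,
  \qquad
  \|\widehat\G-\G_\z\|\le Ld^{k/2}\tau_0=\gamma\eps/16 .
\]
Whenever the loop makes an update, $F_\z(\w)>3\gamma\eps/8$. By~\eqref{eq:dir}
and $\|\w(\z)-\w\|\le2$, it follows that
$\ip{\widehat\G(\w)}{\w(\z)-\w}>\gamma\eps/4$. Also $\|\widehat\G(\w)\|\le2L$.
Let $\sigma=\gamma\eps/(16L^2)$ be the step size. Projection does not increase
the distance to $\w(\z)$, so each update decreases $\|\w-\w(\z)\|^2$ by more than
\[
  2\sigma\cdot\frac{\gamma\eps}4-4\sigma^2L^2=\frac{(\gamma\eps)^2}{64L^2}.
\]
This squared distance starts at no more than $1$. The loop therefore ends before
its step limit, with $\widehat F(\w)\le\gamma\eps/2$. Then
$F_\z(\w)\le5\gamma\eps/8$, and by~\eqref{eq:cert} the error of $\w$ on the
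pattern $\z$ is at most $\eps$.

\paragraph{The mistake bound.}
There are at most $K$ sequences $I$. Whether $I$ is visible on a round is decided
before that round's example is drawn. So the values collected for $I$ form an
initial segment of an i.i.d.\ sequence with mean $\mu_I$, and
by~\eqref{eq:sep} they lie in $[-1,1]$. By Hoeffding's inequality, the
probability that some finished estimate is off by more than $\tau_0$ is at most
$2Ke^{-m\tau_0^2/2}\le\eps$. The example of round $t$ is independent of $\z_t$
and of the estimates used on that round. So the probability of reaching step~2
on round $t$ and making a mistake is at most $2\eps$.

Every round that ends at step~1 adds an observation to an unfinished sequence,
so there are at most $Km$ such rounds. The expected number of mistakes is
therefore at most $2\eps T+Km$. Since $1/(\gamma\eps)\le e^{2r}$ and $d\ge2$,
both $Km$ and the time per round are $d^{O(k)}$.

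\paragraph{Batch and SQ versions.}
With i.i.d.\ patterns, the probability that round $t$ ends at step~1 is
nonincreasing in $t$, and these probabilities sum to at most $Km$. After
$\lceil Km/\eps\rceil$ rounds it is at most $\eps$, so the expected error on the
next example is at most $3\eps$.

For the SQ version, let $\nu_I$ be the probability that $I$ is visible. Query
$\nu_I$ and $\nu_I\mu_I$ with tolerance $\tau_0\eps/(4K)$. Call $I$ finished if
the first answer is at least $\eps/K$. In that case the ratio of the two answers
is within $\tau_0$ of $\mu_I$. Otherwise $\nu_I\le2\eps/K$. A test pattern thus
has an unfinished visible sequence with probability at most $2\eps$, and the
total error is at most $3\eps$. \qed

\section{Proof of Proposition~\ref{prop:family}}

Fix $\va$ and let $S=\sum_jb_j$, a real number. By the definitions of $\vb$ and
$\varphi$,
\begin{equation}\label{eq:phase}
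  S-e\equiv\varphi+\theta(\va)\pmod 1 .
\end{equation}

(i) Since $\|\vb\|^2,\|\vc\|^2\le n/4$, we have
$\|\vb\vb^\top-\vc\vc^\top\|_F^2\le\|\vb\|^4+\|\vc\|^4\le n^2/8$. Hence
$\|\x'\|^2\le1/n^2+1/8\le1$. If $q=2$, the same computation with vectors of
length $2n$ gives $\|\x\|^2\le1/n^2+1/2\le1$.

Let $\w$ put weight $40$ on each of the $n^2$ observed quadratic features, and
weights $(\cos2\pi\theta(\va),\,-\sin2\pi\theta(\va))$ on $\x_0$. Then
$\|\w\|\le41n$. By~\eqref{eq:phase},
\[
  n\,y\ip{\w}{\x'}=40S^2-40\Big(\sum_jc_j\Big)^2+\cos2\pi(S-e).
\]
Now $\cos2\pi(S-e)\ge1-2\pi^2(S-e)^2\ge1-40S^2-40e^2$, because $4\pi^2<40$. Both
$|e|$ and $|\sum_jc_j|$ are at most $1/16$, so the right-hand side is at least
$1-80/256=11/16$. The margin of $\w/\|\w\|$ is therefore at least
$11/(16\cdot41n^2)\ge1/(60n^2)$.

(ii) Condition on $\va$ and $e$. Each $b_j=\{u_j+s_{j,a_j}\}$ is a shift of a
uniform variable. So $\vb$ is uniform on the cube and independent of $(y,\vc)$.
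By~\eqref{eq:phase}, $\varphi=S-\vartheta\pmod1$. This is exactly how $\Phi$
generates its output.

(iii) If $(\va,\vartheta)$ is uniform, then $\va,y,\varphi,\vb,\vc$ are
independent and $\varphi$ is uniform. Condition on the event $\vb\in\cC$. Then
$\vb$ and $\vc$ are identically distributed, so the map
\[
  (\va,y,\varphi,\vb,\vc)\ \mapsto\ (\va,-y,\varphi+\tfrac12,\vc,\vb)
\]
preserves the conditional distribution. It leaves~\eqref{eq:view} unchanged and
flips the label. Every hypothesis therefore has conditional error exactly $1/2$.

It remains to bound $\Pr[\vb\in\cC]=\Pr[|S|\le\frac1{16}]$. The sum $S$ has mean
zero and variance $n/12$, so $\Pr[|S|\le\sqrt n/2]\ge2/3$ by Chebyshev's
inequality. Its density is even and log-concave, and hence nonincreasing on
$[0,\infty)$. Thus
\[
  \Pr\big[|S|\le\tfrac1{16}\big]\ge\frac23\cdot\frac{1/16}{\sqrt n/2}
  =\frac1{12\sqrt n},
\]
and the error is at least half of this. \qed

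\section{Proof of Theorem~\ref{thm:sq}}

We combine Proposition~\ref{prop:family} with the orthogonality argument
of~\cite{BFJKMR}. The assumptions give $n\ge6$ and $n^2\le\sqrt d/60$. By
Bertrand's postulate there is a prime $q\in[d^{1/4},2d^{1/4}]$. It satisfies
$q\ge11$ and $n^2q^2+2\le d$. Let $\chi$ be uniform on
$[-\frac1{2q},\frac1{2q})$. For each $\key\in\Zq^n$, take the problem of
Section~\ref{sec:family} with $s_{j,\alpha}=\alpha\kappa_j/q$, padded with zero
features to dimension $d$. It is $\gamma$-separable because
$1/(60n^2)\ge\gamma$.

Write $\E_0$ for expectation when $(\va,\vartheta)$ is uniform, and $\E_\key$
when $\vartheta=\ip{\va}{\key}/q+e$. The density of the second distribution with
respect to the first is
\[
  \rho_\key(\va,\vartheta)
  =q\cdot\mathbf 1\Big[\{\vartheta-\ip{\va}{\key}/q\}\in\big[-\tfrac1{2q},\tfrac1{2q}\big)\Big].
\]
Hence $\E_0[\rho_\key\rho_{\key'}]=q\Pr[\ip{\va}{\key-\key'}\equiv0\bmod q]$. As
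$q$ is prime, this equals $1$ for $\key\ne\key'$, and it equals $q$ for
$\key=\key'$. So the functions $\rho_\key-1$ are orthogonal, with squared norm
$q-1$. For a query $f$, let $\bar f(\va,\vartheta)\in[-1,1]$ be the mean of $f$
on $\Phi(\va,\vartheta)$. By Proposition~\ref{prop:family}(ii), the true value of
the query on problem $\key$ is $\E_\key\bar f$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
  \sum_\key\big(\E_\key\bar f-\E_0\bar f\big)^2
  =\sum_\key\big(\E_0[(\rho_\key-1)\bar f]\big)^2\le q-1 .
\end{equation}

On problem $\key$, let the oracle answer $\E_0\bar f$ whenever this is within
$\tau$ of the true value, and answer truthfully otherwise. Fix the coins of the
algorithm. Consider the run in which every answer is $\E_0\bar f$, and let $h$ be
its output. Call $\key$ \emph{exposed} if $|\E_\key\bar f-\E_0\bar f|>\tau$ for
some query of this run, or if the errors of $h$ under $\E_\key$ and $\E_0$ differ
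by at least $1/(48\sqrt n)$. We apply~\eqref{eq:bessel} to the queries and to the
indicator that $h$ errs. It shows that at most $q(M/\tau^2+2304n)$ keys are
exposed.

If $\key$ is not exposed, the algorithm outputs $h$ on problem $\key$. By
Proposition~\ref{prop:family}(iii), its error then exceeds
\[
  \frac1{48\sqrt n}\ge\frac{(60\gamma)^{1/4}}{48}>\frac{\gamma^{1/4}}{20}.
\]
Averaging over the coins and over a uniform key, we conclude that
$M/\tau^2+2304n\ge\frac23q^{n-1}$. For $n\ge6$ and $q\ge11$ we have
$2304n\le q^{n-1}/6$. Hence $M/\tau^2\ge q^{n-1}/2\ge d^{(n-1)/4}/2$. \qed

\section{Proof of Theorem~\ref{thm:lwe} and Corollary~\ref{cor:regret}}
\label{app:lwe}

Let $\chi$ be $\mathcal N(0,N^{-2})$ conditioned on $|e|\le1/16$. Both families
are indexed by the key $\key\in\mathbb{Z}_{q_N}^N$.

For (a), take $n=N$, $q=q_N$ and $s_{j,\alpha}=\alpha\kappa_j/q_N$. For (b), take
$q=2$ and $n=N\log_2q_N$. Index the positions by pairs $(j,i)$ with $j\in[N]$ and
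$0\le i<\log_2q_N$, identify $\va\in\mathbb{Z}_{q_N}^N$ with the list of its binary
digits, and put $s_{(j,i),\alpha}=\alpha2^i\kappa_j/q_N$. In both cases
$\theta(\va)=\ip{\va}{\key}/q_N$. The stated parameters follow from
Proposition~\ref{prop:family}(i) with $\gamma=1/(60n^2)$. Note that
$\gamma^{1/4}/20\le1/(48\sqrt n)$.

The distinguisher applies $\Phi$ to its samples and runs the learner on the
results, stopping it if it exceeds time $B$. It tests the output hypothesis on
$c_0n$ fresh transformed samples, for a large constant $c_0$, and accepts if the
empirical error is at most $1/(32\sqrt n)$. A failure to produce a hypothesis
counts as a rejection, and an evaluation that exceeds time $B$ counts as a
mistake. One call to $\Phi$ takes expected time $\mathrm{poly}(N)$, since $\vc$
can be drawn by rejection sampling.

The acceptance threshold is at distance $1/(96\sqrt n)$ from both
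$1/(48\sqrt n)$ and $1/(24\sqrt n)$. By Hoeffding's inequality, the empirical
error deviates from the true error by this much with probability at most $0.01$.
On the uniform source, Proposition~\ref{prop:family}(iii) therefore shows that
the distinguisher accepts with probability at most $0.01$.

On the other source, the noise of each sample is within total variation
$2e^{-N^2/512}$ of $\chi$, and at most $2^N+c_0n$ samples are used. By
Proposition~\ref{prop:family}(ii), the transformed samples are jointly within
$o(1)$ of genuine examples of problem $\key$. The distinguisher accepts with
probability at least $2/3-0.01-o(1)$, so its advantage exceeds $1/2$. Finally,
$N=\Theta(1/\sqrt\gamma)$ in case (a) and $N=\Theta(\sqrt d/\log d)$ in case (b).
This proves the theorem.

For the corollary, use family (b) with $W=1/\gamma$. The hypothesis
$\w(\z)/\gamma$ has zero hinge loss, and the hinge loss dominates the $0/1$
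loss. So the predictor of a uniformly random round has expected error at most
$\mathrm{poly}(d,W)\,T^{-c}$. This is at most $\gamma^{1/4}/60$ for some
$T=\mathrm{poly}(N)$. By Markov's inequality, we obtain a polynomial-time learner
that reaches error $\gamma^{1/4}/20$. The theorem turns it into a polynomial-time
algorithm for $\LWE_N$. \qed

\section{Proof of Theorem~\ref{thm:weak}}

Take $n$, $s$ and $\chi$ from family (b) in Appendix~\ref{app:lwe}, so that
$q=2$. Let $D=2\lceil\sqrt n\ln n\rceil$ and $H=n^D$.

\paragraph{The polynomials.}
Write $\mathrm i=\sqrt{-1}$, and identify $\mathbb{C}\times\R$ with $\R^3$. For
real $S$ let
\[
  U(S)=\sum_{l=0}^{D-1}\frac{(2\pi\mathrm iS)^l}{l!},
  \qquad
  V(S)=\frac{(2\pi S)^D}{D!}.
\]
Since $D$ is even, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
  |\exp(2\pi\mathrm iS)-U(S)|\le V(S)\qquad\text{for all real } S .
\end{equation}
Define $g:[-\frac12,\frac12]^D\to\R^3$ by
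\[
  g(t_1,\dots,t_D)=\Big(\sum_{l=0}^{D-1}\frac{(2\pi\mathrm i)^l\,t_1\cdots t_l}{l!\,n^{D-l}},\ \
  \frac{(2\pi)^D\,t_1\cdots t_D}{D!}\Big).
\]
Its coordinates are at most $\exp(\pi)<24$ in absolute value. For any $\vb$ in
the cube, with $S=\sum_jb_j$,
\begin{equation}\label{eq:sumg}
  \sum_{J\in[n]^D}g(b_{J_1},\dots,b_{J_D})=(U(S),V(S)).
\end{equation}

\paragraph{The problem.}
Number the tuples $J\in[n]^D$ from $1$ to $H$. Draw independently a uniform label
$y$, noise $e\sim\chi$, uniform $u_1,\dots,u_{n-1}\in\Tor$, vectors
$R_1,\dots,R_{H-1}$ uniform on $[-H^3,H^3]^3$, and $R_H$ uniform on
$[-\frac18,\frac18]^3$. Put $R_0=0$, $u_n=e-\sum_{j<n}u_j$ and
$b_{j,\alpha}=\{u_j+s_{j,\alpha}\}$. For each $J$ and each
$\alpha\in\{0,1\}^D$, there is a block of three features,
\[
  \x_{J,\alpha}=y\,g(b_{J_1,\alpha_1},\dots,b_{J_D,\alpha_D})+R_J-R_{J-1}.
\]
Thus $d=3(2n)^D$. The pattern is given by an independent uniform
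$\va\in\{0,1\}^n$. For each $J$, it retains the block with
$\alpha=(a_{J_1},\dots,a_{J_D})$.

As before, let $b_j=b_{j,a_j}$ and $S=\sum_jb_j$. Given $\va$ and $e$, the
variables $b_1,\dots,b_{n-1}$ are independent and uniform, and $b_n$ is
determined by $S\equiv\vartheta\pmod1$, where $\vartheta=\theta(\va)+e$. So a
labelled incomplete example can be generated from $(\va,\vartheta)$ in time
$\mathrm{poly}(d)$ without knowing the key. Call this map $\Phi'$.

\paragraph{Separability.}
By~\eqref{eq:sumg}, the observed blocks sum to $y\,(U(S),V(S))+R_H$. Let $\w$ put
weights $(\cos2\pi\theta(\va),\,\sin2\pi\theta(\va),\,1)$ on each of them.
By~\eqref{eq:taylor},
\[
  y\ip{\w}{\x'}
  \ge\mathrm{Re}\big(\exp(-2\pi\mathrm i\theta(\va))\,U(S)\big)+V(S)-\tfrac38
  \ge\cos(2\pi e)-\tfrac38\ge\cos\tfrac\pi8-\tfrac38>\tfrac12 .
\]
Each feature is at most $26d^3$ in absolute value, and
$\|\w\|=\sqrt{2H}\le\sqrt d$. After dividing the features by $26d^{7/2}$, we have
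$\|\x\|\le1$ and margin at least $1/(52d^4)$.

\paragraph{The uniform source.}
Suppose that $(\va,\vartheta)$ is uniform. Then $\vb$ is uniform on the cube and
independent of $(\va,y)$. Given $\va$, the observed blocks carry the same
information as their partial sums $Y_J=y\,g_{\le J}+R_J$, where $g_{\le J}$ is the
sum of the first $J$ terms of~\eqref{eq:sumg}. Given $(y,\vb)$, these partial
sums are independent.

Shifting a uniform variable on an interval of length $\Lambda$ by $\Delta$
changes its distribution by at most $|\Delta|/\Lambda$ in total variation. The
coordinates of $g_{\le J}$ are at most $24H$ in absolute value. So replacing
$Y_J$ by $R_J$ for all $J<H$ costs at most $3H\cdot24H/(2H^3)=36/H$.

If $|S|\le D/35$, then $V(S)\le2^{-D}$, because $D!\ge(D/\exp(1))^D$.
By~\eqref{eq:taylor}, replacing $Y_H$ by $y\,(\exp(2\pi\mathrm iS),0)+R_H$ then
costs at most $12\cdot2^{-D}$. By Hoeffding's inequality, $|S|>D/35$ has
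probability at most $2\exp(-2D^2/(1225n))$.

After these replacements the observation is independent of $y$, because
$S\bmod1$ is uniform and independent of $(\va,y)$. Every hypothesis therefore has
error on $\Phi'(\va,\vartheta)$ at least
\[
  \frac12-\frac{36}H-\frac{12}{2^D}-2\exp\Big(-\frac{2D^2}{1225n}\Big)
  =\frac12-n^{-\Omega(\log n)} .
\]

\paragraph{The reduction.}
We have $\log d=\Theta(\sqrt n\log^2n)$, so the last quantity is
$\frac12-o(1/\log d)$. Run the distinguisher of Appendix~\ref{app:lwe} with
$\Phi'$ in place of $\Phi$, threshold $\frac12-\frac1{2\log d}$ and $O(\log^2d)$
test samples. A learner with running time $B\le2^N$ then solves $\LWE_N$ in time
$B\cdot\mathrm{poly}(d)$. Since $n=\Theta(N\log N)$, we have
$\mathrm{poly}(d)=2^{o(N)}$ and $N=(\log d)^{2-o(1)}$. Exponential hardness gives
$B\ge2^{\Omega(N)}=d^{(\log d)^{1-o(1)}}$. \qed

\section{Proof of Theorem~\ref{thm:indep} and Corollary~\ref{cor:indep}}

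Let $\vf(\z)=\w(\z)\circ\z$ and $\vu(\z)=\E_\vxi\,\vf(\z\circ\vxi)$. By Jensen's
inequality, for every $(\x',\z,y)$,
\begin{equation}\label{eq:jensen}
  \ell\big(\ip{\vu(\z)}{\x'},y\big)
  \le\E_\vxi\,\ell\big(\ip{\w(\z\circ\vxi)}{\x'\circ\vxi},y\big).
\end{equation}
We show that $\vu$ is close to a polynomial of degree $k$.

The entries of $\z\circ\vxi$ are independent, with means $p'_i=(1-\eta)p_i$.
Expand $\vf$ as a multilinear polynomial around these means,
\[
  \vf(\z)=\sum_{I\subseteq[d]}\vf_I\prod_{i\in I}(z_i-p'_i).
\]
The coefficient $\vf_I\in\R^d$ is an average of $|I|$-fold finite differences of
$\vf$, so $\|\vf_I\|\le2^{|I|}W$. By orthogonality,
\[
  \sum_I\|\vf_I\|^2\prod_{i\in I}p'_i(1-p'_i)=\E\|\vf(\z\circ\vxi)\|^2\le W^2 .
\]
Since $\E_\vxi[z_i\xi_i-p'_i]=(1-\eta)(z_i-p_i)$, we have
\[
  \vu(\z)=\sum_I(1-\eta)^{|I|}\,\vf_I\prod_{i\in I}(z_i-p_i).
\]
Let $\vu_k$ consist of the terms with $|I|\le k$. Using orthogonality again,
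together with $(1-\eta)p_i(1-p_i)\le p'_i(1-p'_i)$, we obtain
\begin{equation}\label{eq:tail}
  \E\|\vu(\z)-\vu_k(\z)\|^2
  =\sum_{|I|>k}\|\vf_I\|^2\prod_{i\in I}(1-\eta)^2p_i(1-p_i)
  \le(1-\eta)^kW^2 .
\end{equation}

Each product $\prod_{i\in I}(z_i-p_i)$ expands into at most $2^{|I|}$ monomials,
with coefficients in $[-1,1]$. So $\vu_k(\z)=\A\vpsi(\z)$ for a matrix $\A$ whose
column norms sum to at most $R=4^kK_kW$. In particular $\|\A\|_F\le R$. The
subgradients of the losses with respect to the matrix have Frobenius norm at most
$\sqrt{K_k}$. Projected online gradient descent, started at $0$ with step size
$R/\sqrt{K_kT}$, therefore has regret at most $R\sqrt{K_kT}$ against $\A$ on
every sequence~\cite{Zinkevich}.

By~\eqref{eq:tail}, the Lipschitz condition and $\|\x'_t\|\le1$, the expected
loss of $\vu_k$ on a round exceeds that of $\vu$ by at most $We^{-\eta k/2}$.
Combining this with the regret bound and~\eqref{eq:jensen} proves the theorem.

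For the corollary, use the hinge loss and $W=1/\gamma$. Let the comparator be
$1/\gamma$ times the separator on the separable patterns, and zero on the others.
Its expected loss per round is at most $\eps$. Take
$k=\lceil(2/\eta)\ln(2/\gamma\eps)\rceil$ and
$T=\lceil16^kK_k^3/(\gamma\eps)^2\rceil=d^{O(k)}$. Each of the other two terms in
the theorem is then at most $\eps T$. The predictor of a uniformly random round
has expected hinge loss at most $3\eps$, and hence expected error at most
$3\eps$. \qed

\end{document}
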